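\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Optimal Trade-off Between Throughput and In-order Decoding Exponent for Linear Streaming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A streaming receiver stalls whenever the next packet in the sequence is missing. Joshi, Kochman and Wornell measured these stalls by the in-order decoding exponent. For an i.i.d.\ erasure channel with success probability $p$ and no feedback, they showed that the best exponent of full-rank codes at throughput $r$ is the divergence $D(r\|p)$, and conjectured that other codes do no better. We find the optimum over all linear codes, with no restriction on the field size. It is $-(1-r/p)\log(1-p)$, which is strictly larger for every $0<r<p$. We also find the optimum when packets may be split into several symbols. The gain has a price in buffering: if the exponent must hold uniformly over time, then a code without feedback whose mean backlog at time $n$ is $o(\log n)$ cannot beat $D(r\|p)$. Over an infinite field, backlog $O(\log n)$ suffices to approach the new optimum. Finally, for unsplit packets and feedback after every $d$ slots, we determine for every $d$ the best trade-off of time-shared time-invariant schemes, and that of all linear codes.
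\end{abstract}

\section{Introduction}

\subsection{Motivation}
In many applications a packet is useless until all of its predecessors have arrived. A single erasure can then hold up delivery even though the channel continues to carry new information. The source can shorten such stalls by spending slots on old packets, but some of those slots will be wasted. This is hardest to manage without feedback, when the source does not know which packet the receiver is waiting for. We ask how much throughput must be given up to make long stalls exponentially rare.

\subsection{Previous Work}
The problem was posed by Joshi, Kochman and Wornell \cite{jkw} and developed in \cite{jkw2}. Their main theorem concerns \emph{full-rank codes} without feedback, which send in slot $n$ a generic combination of all of $s_1,\dots,s_{V[n]}$. Their converse begins by making $V[n]$ non-decreasing, and we understand full-rank codes in that sense. The theorem states that the best exponent in this class at throughput $r$ is
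\[
D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.
\]
Conjecture~1 of \cite{jkw} is that the restriction to full-rank codes loses nothing. For feedback after every $d$ slots, they introduced time-invariant schemes and found the best ones for $d=2,3$. Their Conjecture~2 is that time-sharing among such schemes is optimal.

We borrow several ideas. Giving extra protection to a small part of the data is the theme of unequal error protection \cite{pet,uep}. Our Lemma~\ref{lem:conv} is a version, for larger fields, of the Toeplitz anytime codes of Sukhavasi and Hassibi \cite{sh}. The proof of Theorem~\ref{thm:backlog}(a) adapts the genie-aided change of measure that Pinsker \cite{pinsker} and Sahai \cite{sahai} used for fixed decoding deadlines. The notion of a seen packet goes back to \cite{ssm}.

\subsection{Our Contributions}
Theorem~\ref{thm:main} gives the exact trade-off without feedback over all linear codes and all fields. In the model of \cite{jkw} it is a straight line above the curve $D(r\|p)$, so the restriction to full-rank codes does lose. Near capacity the exponent is linear in $p-r$ rather than quadratic. Our codes achieve their exponent uniformly over all time windows. The converse holds even if only the first stall, or only the time average, is counted.

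Theorem~\ref{thm:backlog} explains where $D(r\|p)$ comes from. It bounds the uniform exponent of every code without feedback, linear or not, whose mean backlog is $o(\log n)$. This order is sharp for linear codes when infinite fields are allowed.

For unsplit packets with block-wise feedback, Theorem~\ref{thm:preset} shows that the schemes suggested in \cite{jkw} span the best time-invariant trade-off for every $d$. Theorem~\ref{thm:adapt} gives the optimum over all linear codes, and disproves Conjecture~2 of \cite{jkw} for every $d\ge2$.

\section{Problem Setup}

\subsection{System Model}
The source packets $s_1,s_2,\dots$ and the coded packets each consist of $m$ symbols from a field $\FF$. One coded packet is sent per slot. It is received with probability $p\in(0,1)$ and erased otherwise, independently across slots. We write
\[
q=1-p,\qquad \Lambda=-\log q .
\]
A code is \emph{linear} if each transmitted symbol is a linear combination of source symbols, with coefficients known to the receiver. The model of \cite{jkw}, in which whole packets are combined, is the case $m=1$. With block-wise feedback the coefficients may depend on the erasures in all completed blocks of $d$ slots. Without feedback they are fixed in advance.

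Let $V[n]$ be the largest index of a source packet used in slots $1,\dots,n$, with $V[0]=0$. As in \cite{jkw}, we require $V[n]\le n$. It is enough to check this for large $n$, since finitely many idle slots at the start change none of the rates or exponents below.

\subsection{Throughput and Delay Metrics}
Let $I_n$ be the largest $i$ such that the packets received in slots $1,\dots,n$ determine $s_1,\dots,s_i$. Let $R_n$ be the dimension of the span of the combinations received in those slots, so that $mI_n\le R_n\le mV[n]$. The \emph{throughput} is the rate of innovative packets,
\[
\tau=\liminf_{n\to\infty}\frac{\E R_n}{mn}.
\]

The exponent of \cite{jkw} is the decay rate of $\Pr(T>n)$, where $T$ is the time between successive increases of $I_n$. For a general code these times are not identically distributed, so we must say which one is meant.

\begin{defn}[In-order Decoding Exponents]
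Let $P_t(n)=\Pr(I_{t+n}=I_t)$ be the probability of a stall during slots $t+1,\dots,t+n$. The (uniform) in-order decoding exponent is
\[
\lambda=\liminf_{n\to\infty}-\frac1n\log\,\sup_{t\ge0}P_t(n).
\]
Replacing the supremum by $P_0(n)$ defines $\lambda_{\rm first}$. Replacing it by $\limsup_{M}\frac1M\sum_{t<M}P_t(n)$ defines $\lambda_{\rm av}$.
\end{defn}

The exponent $\lambda_{\rm first}$ is the one computed in \cite{jkw} and adopted as the definition in \cite{jkw2}. The exponent $\lambda_{\rm av}$ describes the steady state. Both lie between $\lambda$ and $\Lambda$, since $P_t(n)\ge q^n$.

One can inflate $\lambda_{\rm first}$ just by repeating $s_1$ in a fixed fraction of the slots, so we prove achievability for the more demanding $\lambda$. This also controls the $i$th time $T_i$ between increases, for each $i$. Indeed, if $T_i>n$, then the first interval longer than $n$ starts by slot $(i-1)n$, so $\Pr(T_i>n)\le in\sup_tP_t(n)$.

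The letter $C$ denotes constants that may change from line to line. They may depend on the code, but not on time indices or window lengths.

\section{No Feedback}

\begin{thm}[Optimal Trade-off of Linear Codes]\label{thm:main}
Fix $m\ge1$ and $0\le r\le p$. Over all fields, and all linear codes without feedback that have $\tau\ge r$, the supremum of $\lambda$ is
\begin{equation}\label{eq:main}
\lambda_m^*(r)=\min\Big\{1,\;m\Big(1-\frac rp\Big)\Big\}\,\Lambda .
\end{equation}
The suprema of $\lambda_{\rm first}$ and $\lambda_{\rm av}$ are the same. For $r<p$, the supremum is approached by deterministic codes over sufficiently large finite fields, for which $I_n/n$ converges almost surely to a constant that is at least $r$.
\end{thm}

For $m=1$, \eqref{eq:main} is the line from $(0,\Lambda)$ to $(p,0)$. The strictly convex function $D(r\|p)$ has the same endpoints, so it is strictly smaller for $0<r<p$. For example, at $p=0.6$ and $r=0.5$ the exponent rises from about $0.020$ to about $0.153$. If $m\ge p/(p-r)$, then \eqref{eq:main} equals $\Lambda$, the best exponent possible even with immediate feedback.

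We first construct the codes and then prove the converse.

\subsection{Paced Codes}
We send most of the data ahead of time, but hold back a sparse set of packets called gates. A very reliable low-rate code releases the gates one at a time. The receiver is then usually waiting at a gate, so the source knows what it needs. The difficulty is that the data sent ahead may also be lost. We arrange that a receiver stranded in this way is again waiting at a predictable place, and the low-rate code serves all such places.

\begin{lem}[Pacing Code]\label{lem:conv}
Let $a,b\ge1$ be integers, let $|\FF|=Q<\infty$ and $1\le z\le Q$, and suppose
\[
0<\kappa<-a\log(q+p/z)-b\log z .
\]
There are matrices $G_0,G_1,\ldots\in\FF^{a\times b}$ with the following property. Encode inputs $u_t\in\FF^b$ as $c_t=\sum_{i\le t}G_{t-i}u_i$, and erase each output symbol independently with probability $q$. Then for all $t\ge1$ and $w\ge0$, the surviving symbols of $c_1,\dots,c_{t+w}$ determine $u_1,\dots,u_t$ with probability at least $1-Ce^{-\kappa w}$.
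\end{lem}

\begin{proof}
Let $\beta_w$ be the probability that the surviving symbols of $c_1,\dots,c_w$ do not determine $u_1$. Draw the $G_i$ independently and uniformly. For a fixed input with $u_1\ne0$, the vector $(c_1,\dots,c_w)$ is uniform, because $c_t$ is $G_{t-1}u_1$ plus terms involving earlier matrices. If $S$ symbols survive, a union bound over inputs shows that $u_1$ is undetermined with probability at most $\min\{1,Q^{bw-S}\}\le z^{bw-S}$. Hence
\[
\E\beta_w\le z^{bw}(q+p/z)^{aw},
\]
and $\sum_we^{\kappa w}\beta_w$ has finite mean. Fix matrices for which this sum is finite. By shift invariance, $u_i$ is the first undetermined input at time $t+w$ with probability at most $\beta_{t+w-i+1}$. Summing over $i\le t$ proves the lemma.
\end{proof}

We now fix parameters. Take $0<r<p$, $0<\delta<1$ and $0<\alpha<\min\{1,m(1-r/p)\}$. Choose $\epsilon>0$ with $(1+\epsilon)^2r<p(1-\alpha/m)$. For an integer $F$, put
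\begin{gather*}
k=\lceil rF\rceil,\qquad a=\lceil\alpha F\rceil,\qquad \kappa=(1-\delta)\alpha\Lambda F,\\
A=3+\lfloor\log(2k)/\log(1+\epsilon)\rfloor .
\end{gather*}
Fix $F$ so large that $k\ge2$, that
\begin{equation}\label{eq:slack}
(1+\epsilon)^2mk\le p(mF-a),
\end{equation}
and that Lemma~\ref{lem:conv} applies with $b=mA$ and $z=F$ for every $Q\ge F$. The last condition can be met because $b\log z=O(\log^2F)$.

\begin{defn}[Paced Codes]
Group the slots into \emph{frames} of $F$ slots and the source packets into \emph{batches} of $k$ packets. The first packet of batch $t$ is \emph{gate} $t$. Group the frames into consecutive \emph{epochs} of $\ell_1\le\ell_2\le\cdots$ frames, and put $\ell_0=0$. \emph{Segment} $j$ consists of the non-gate packets of those batches $t$ for which frame $t$ lies in epoch $j$. It has $L_j=m(k-1)\ell_j$ symbols.

In frame $t$, a fixed schedule \emph{serves} at most $A-1$ segments. The packets \emph{fed} in that frame are gate $t$ and the earliest unfed packet, if any, of each served segment. Padded with zeros, they form the input $u_t$ of the pacing code. The output $c_t$ occupies one symbol in each of the first $a$ slots of the frame. The other $mF-a$ symbols of the frame are \emph{bulk symbols}, which are linear combinations of non-gate symbols.
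\end{defn}

Decoding a packet early can lengthen a later stall, so we need both upper and lower bounds on what the receiver knows. Let $\Phi(t,t')$ be the number of in-order packets determined by the bulk symbols received in frames $1,\dots,t$ together with all packets fed in frames $1,\dots,t'$. We call an observer who has this information with $t'=t$ the \emph{aided receiver}. Define
\[
H_t=\inf\{h:\Phi(t,t+h)>\Phi(t,t)\}.
\]

\begin{lem}\label{lem:reduce}
If a paced code satisfies $\Pr(H_t>h)\le Ce^{-\kappa h/\delta}$ for all $t,h\ge0$, then $\lambda\ge(1-\delta)^2\alpha\Lambda$.
\end{lem}

\begin{proof}
The aided receiver can compute everything that the true receiver has, so $I_{tF}\le\Phi(t,t)$. Given $w$, let $h=\lfloor\delta w\rfloor$. Suppose that $H_t\le h$ and that the pacing code determines $u_1,\dots,u_{t+h}$ by the end of frame $t+w$. Then
\[
I_{(t+w)F}\ge\Phi(t,t+h)>\Phi(t,t)\ge I_{tF}.
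\]
By the union bound and Lemma~\ref{lem:conv},
\[
P_{tF}(wF)\le Ce^{-\kappa h/\delta}+Ce^{-\kappa(w-h)}\le Ce^{-(1-\delta)\kappa w}.
\]
Every window of $n$ slots contains at least $n/F-2$ consecutive complete frames, and the claim follows.
\end{proof}

At the end of frame $t$, the aided receiver knows gates $1,\dots,t$ but not gate $t+1$. If its first missing packet is gate $t+1$, then $H_t=1$. We therefore only need to study the case in which its first missing packet is a non-gate packet of one of the batches $1,\dots,t$.

\begin{proof}[Proof of Achievability in Theorem~\ref{thm:main}]
The case $r=0$ follows by letting $r\downarrow0$, and uncoded transmission covers $r=p$. For $0<r<p$, use the parameters above and set $\ell_j=\lceil(1+\epsilon)^j\rceil$ for $j\ge1$.

\emph{Schedule.} Serve segment $j$ in every frame from the start of epoch $j$ until all its packets have been fed. If a segment $j<J$ is still served in epoch $J$, then it was served throughout epoch $J-1$. Hence $\ell_{J-1}\le k\ell_j$, which gives $(1+\epsilon)^{J-1-j}\le2k$. Counting segment $J$ as well, at most $A-1$ segments are served in a frame, as required.

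\emph{Bulk code.} Choose a field of size $Q\ge F$ so large that
\[
\theta:=\frac{2mF}{\log_2Q}\le\min\Big\{\frac14,\frac{\delta}{16F\kappa}\Big\},
\]
and let $\rho_j=\lfloor\theta\ell_j\rfloor+1$. The bulk symbols of epoch $j-1$ are obtained by applying an $(mF-a)\ell_{j-1}\times L_j$ matrix $\Gamma_j$ to segment $j$. Segment~1 has no bulk symbols.

We choose $\Gamma_j$ so that every submatrix whose two dimensions differ by at least $\rho_j$ has full rank. Such a matrix exists. In a uniformly random matrix, a given submatrix of this kind is rank deficient with probability at most $Q^{-\rho_j}$, and there are at most $2^{2mF\ell_j}<Q^{\rho_j}$ submatrices.

Let $S_j$ be the number of bulk symbols of segment $j$ that are received. Call the segment \emph{bad} if $S_j<L_j+\rho_j$. A segment that is not bad is determined by its bulk symbols. For large $j$, \eqref{eq:slack} gives $\E S_j\ge mk\ell_j$, while $L_j+\rho_j\le mk\ell_j-m\ell_j/2$. Since $S_j$ is a sum of at most $F\ell_j$ independent variables in $[0,m]$, Hoeffding's inequality gives
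\begin{equation}\label{eq:bad}
\Pr(\text{segment $j$ is bad})\le Ce^{-\ell_j/(2F)}.
\end{equation}
The constant absorbs the finitely many small $j$.

\emph{Exponent.} Suppose that at the end of frame $t$ the aided receiver's first missing packet lies in segment $j$. Epoch $j$ has begun, so all bulk symbols of this segment have been sent, and the segment must be bad. Let $v$ be the number of its unfed symbols. What the aided receiver knows about them is given by an $S_j\times v$ submatrix of $\Gamma_j$. There are two cases.
\begin{itemize}
\item If $v>S_j+\rho_j$, then deleting any column leaves the rank equal to $S_j$. Each column is thus in the span of the others, and no unfed symbol is determined. The first missing packet is the earliest unfed packet of the segment, so $H_t=1$.
\item If $v\le S_j+\rho_j$, then after $2\rho_j$ more frames the number of unfed symbols is zero or at most $S_j-\rho_j$. The whole segment is then determined, so $H_t\le2\rho_j$.
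\end{itemize}
For $h\ge4$, the event $H_t>h$ therefore requires a bad segment with $2\rho_j>h$, and hence with $\ell_j>h/(4\theta)$. By \eqref{eq:bad},
\[
\Pr(H_t>h)\le Ce^{-h/(16F\theta)}\sum_{j\ge1}e^{-\ell_j/(4F)}\le Ce^{-\kappa h/\delta}.
\]
Lemma~\ref{lem:reduce} gives $\lambda\ge(1-\delta)^2\alpha\Lambda$. This is arbitrarily close to \eqref{eq:main} for suitable $\alpha$ and $\delta$.

\emph{Throughput.} By \eqref{eq:bad} and the Borel--Cantelli lemma, almost surely only finitely many segments are bad. Each of them is completely fed after finitely many frames. Likewise, by Lemma~\ref{lem:conv}, almost surely for all large $t$ the inputs $u_1,\dots,u_{t-\lceil\sqrt t\rceil}$ are determined by the end of frame $t$. So eventually
\[
k(t-\lceil\sqrt t\rceil)\le I_{tF}\le kt .
\]
Thus $I_n/n\to k/F\ge r$ almost surely, and $\tau\ge r$ by Fatou's lemma.

Finally, epoch $J$ uses no packet beyond segment $J+1$. By \eqref{eq:slack}, $\limsup V[n]/n\le(1+\epsilon)^2k/F<1$, so $V[n]\le n$ for large $n$.
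\end{proof}

\subsection{A Converse for All Linear Codes}
The next lemma says that each chance to decode a given symbol, beyond the first, wastes a dimension if it is not needed. We will use it again with feedback.

\begin{lem}[Critical Slots]\label{lem:crit}
Let $W,Y_1,\dots,Y_n$ be finite-dimensional subspaces of a vector space, with $\dim Y_i\le m$, and let $e\notin W$. Form $W'$ by adding each $Y_i$ to $W$ independently with probability $p$. There is a random variable $N\in\{0,\dots,n\}$ such that
\begin{align}
\Pr(e\notin W')&\ge\E q^N,\label{eq:c1}\\
\E[\dim W'-\dim W]&\le\E[(mn-N)p+1-q^N].\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
Let $Z_i$ indicate that $Y_i$ is added. We construct subspaces $W=U_0\subseteq U_1\subseteq\cdots\subseteq U_n$ that avoid $e$, where $U_i$ is a function of $Z_1,\dots,Z_i$.

Call $i$ \emph{critical} if $e\in U_{i-1}+Y_i$. If $Z_i=0$, put $U_i=U_{i-1}$. If $Z_i=1$ and $i$ is not critical, put $U_i=U_{i-1}+Y_i$. If $Z_i=1$ and $i$ is critical, let $U_i$ be a complement of $\langle e\rangle$ in $U_{i-1}+Y_i$ that contains $U_{i-1}$. Let $N$ be the number of critical indices. Note that $Z_1,\dots,Z_{i-1}$ decide whether $i$ is critical.

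To prove \eqref{eq:c1}, take an independent copy $Z'$ of $Z$. Put $\hat Z_i=Z_i'$ for critical $i$ and $\hat Z_i=Z_i$ otherwise. Given all earlier coins of both sequences, $\hat Z_i$ is Bernoulli$(p)$. So the space $\hat W$ formed from $\hat Z$ has the same law as $W'$. Given $Z$, the probability that $Z'_i=0$ at every critical index is $q^N$. On that event $\hat W\subseteq U_n$, so $e\notin\hat W$.

For \eqref{eq:c2}, induction gives $U_n+\langle e\rangle=W'+\langle e\rangle$. Therefore
\[
\dim W'=\dim U_n+1-\mathbf 1\{e\notin W'\}.
\]
Also, $\dim U_i-\dim U_{i-1}\le Z_i(m-\mathbf 1\{i\text{ is critical}\})$, and the two factors are independent. Hence $\E[\dim U_n-\dim W]\le p(mn-\E N)$. Together with \eqref{eq:c1}, this proves \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Converse in Theorem~\ref{thm:main}]
Fix $t$ and $n$, and condition on the erasures in slots $1,\dots,t$. Identify each combination with its coefficient vector. Let $W$ be the span of the received combinations, and let $e\notin W$ be the unit vector of an undetermined symbol of $s_{I_t+1}$. Let $Y_i$ be the span of the combinations sent in slot $t+i$. If $e\notin W'$, then $I_{t+n}=I_t$.

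Apply Lemma~\ref{lem:crit} and average over the conditioning. With $\Delta_t=\E[R_{t+n}-R_t]$, \eqref{eq:c2} gives $\Delta_t\le(mn-\E N)p+1$. By \eqref{eq:c1} and Jensen's inequality,
\begin{equation}\label{eq:finite}
P_t(n)\ge q^{\E N}\ge q^{\,mn-(\Delta_t-1)/p}.
\end{equation}
Since $\Delta_0\ge(\tau-o(1))mn$, we get $\lambda_{\rm first}\le m(1-\tau/p)\Lambda$.

Next, telescoping gives $\sum_{t<M}\Delta_t\ge n(\E R_M-mn)$. Averaging \eqref{eq:finite} over $t$ and using Jensen's inequality again,
\[
\liminf_{M\to\infty}\frac1M\sum_{t<M}P_t(n)\ge q^{\,mn(1-\tau/p)+1/p}.
\]
So $\lambda_{\rm av}\le m(1-\tau/p)\Lambda$ as well. Both exponents lie between $\lambda$ and $\Lambda$, which completes the proof.
\end{proof}

\subsection{Cost of Exceeding $D(r\|p)$}
Paced codes send data before it is delivered. We measure this by the \emph{mean backlog}
\[
B_n=\E\big[V[n+1]-I_n\big].
\]
For the finite-field codes above, $B_n$ is of order $n$. We now find the smallest order that allows any gain over $D(r\|p)$.

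Part (a) below also covers nonlinear codes. For these, source and coded packets take values in one finite alphabet, and the source packets are i.i.d.\ uniform. A packet is determined when only one value of it is consistent with what was received.

\begin{thm}[Backlog Threshold]\label{thm:backlog}
Let $0<r<p$, and consider codes without feedback.
\begin{enumerate}
\item[(a)] Every code, linear or nonlinear, with $\liminf V[n]/n\ge r$ and $B_n=o(\log n)$ has $\lambda\le D(r\|p)$. In particular, this holds for every linear code with $\tau\ge r$ and $B_n=o(\log n)$.
\item[(b)] For every $\lambda_0<\lambda_m^*(r)$, there is a linear code over an infinite field with $\tau\ge r$, $\lambda\ge\lambda_0$ and $B_n=O(\log n)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Suppose $\lambda>D(r\|p)$. Choose $0<x<r$ and numbers $D',\lambda'$ with $D(x\|p)<D'<\lambda'<\lambda$. Choose an integer $\gamma\ge2$ with $\lambda'(\gamma-1)>D'\gamma$.

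Let $\Pr^t$ refer to a hybrid channel with success probability $p$ up to slot $t$ and $x$ afterwards. Its log-likelihood ratio with respect to $\Pr$, over the first $t+n$ slots, is a sum of $n$ i.i.d.\ bounded terms of $\Pr^t$-mean $D(x\|p)$. By Chebyshev's inequality, every event $E$ determined by the source and these slots satisfies
\[
{\Pr}^t(E)\le e^{nD'}\Pr(E)+C/n .
\]
Hence, for large $h$ and uniformly in $t$,
\begin{equation}\label{eq:hyb}
{\Pr}^t(I_{t+\gamma h}=I_{t+h})\le e^{(D'\gamma-\lambda'(\gamma-1))h}+\frac Ch\le\frac Ch .
\end{equation}

Let $M\to\infty$, and put $h_0=\lceil M^{1/4}\rceil$, $\nu=\lfloor\frac14\log_\gamma M\rfloor$ and $f=h_0\gamma^\nu=O(\sqrt M)$. Sum \eqref{eq:hyb} over $h=h_0\gamma^j$ for $0\le j<\nu$. This shows that $I_{t+f}\ge I_t+\nu$ with $\Pr^t$-probability $1-o(1)$. The variable $I_t$ has the same law under $\Pr^t$ and $\Pr$. So Markov's inequality gives $\Pr^t(V[t+1]-I_t>\nu)\le B_t/\nu=o(1)$, uniformly in $t<M$. Therefore
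\begin{equation}\label{eq:catch}
\max_{t<M}{\Pr}^t(I_{t+f}<V[t+1])=o(1).
\end{equation}

Now run the code for $M+f$ slots on a channel with success probability $x$ throughout, and call the output $Y$. For $i\le V[M]$, let $\pi_i$ be the probability that $Y$ and $s_1,\dots,s_{i-1}$ do not determine $s_i$. Choose $t<M$ with $V[t]<i\le V[t+1]$. The packets $s_1,\dots,s_{i-1}$ determine everything sent up to slot $t$. Together with $Y$, they therefore supply all the information of a receiver on the hybrid channel $\Pr^t$ at time $t+f$. By \eqref{eq:catch}, $\max_i\pi_i=o(1)$.

On the other hand,
\begin{equation}\label{eq:count}
V[M]-x(M+f)\le\sum_{i\le V[M]}\pi_i .
\end{equation}
For a finite alphabet, measure entropy in packets. The left side is at most $H(s_1,\dots,s_{V[M]}\mid Y)$, and the chain rule bounds this by the right side. For a linear code over any field, add the packets $s_1,\dots,s_{V[M]}$ in turn to the received span. The expected dimension starts at no more than $mx(M+f)$, grows by at most $m\pi_i$ at step $i$, and ends at no less than $mV[M]$.

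By \eqref{eq:count}, $V[M]\le(x+o(1))M$. This contradicts $x<r$.
\end{proof}

\begin{proof}[Proof of (b)]
We use a paced code with the same $F,k,a,\kappa$ as before, where $(1-\delta)^2\alpha\Lambda\ge\lambda_0$. Take the pacing code over a finite field of size at least $F$, and adjoin countably many indeterminates to that field. Lemma~\ref{lem:conv} remains valid, because field extension preserves ranks. Fix an integer $K\ge\max\{2,9F\kappa/\delta\}$, and let
\[
\ell_j=\lceil4K\log(j+1)\rceil,\quad
\mathcal G=\{\lceil(1+1/K)^i\rceil:i\ge0\}.
\]

\emph{Schedule.} In epoch $J$, the \emph{age} of a segment $j\le J$ is $J-j$. In frame $t$, serve the segment of age less than $K$ with $j\equiv t\pmod K$, if there is one. In addition, serve each segment whose age is in $\mathcal G$ once during the epoch, using distinct frames. This is possible because there are at most $1+2K\log J\le\ell_J$ such segments. At most $2\le A-1$ segments are served per frame.

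\emph{Bulk code.} Each bulk symbol of epoch $j-1$ combines all symbols of segments $1,\dots,j$, and all coefficients are distinct indeterminates. Let $S_j$ be the number of these symbols received, with $S_1=0$. For $j\le J$, define
\[
w_{j,J}=\sum_{i=j}^J\ell_i,\qquad
E_{j,J}=\Big\{\sum_{i=j}^J(S_i-L_i)<0\Big\}.
\]
We have $\ell_i\le(1+\epsilon)\ell_{i-1}$ for all but finitely many $i$. So by \eqref{eq:slack}, $\sum_{i=j}^J\E S_i\ge mkw_{j,J}$ whenever $w_{j,J}$ is large. Since $\sum_{i=j}^JL_i=m(k-1)w_{j,J}$, Hoeffding's inequality gives
\begin{equation}\label{eq:E}
\Pr(E_{j,J})\le Ce^{-2w_{j,J}/F}.
\end{equation}
We need two algebraic facts.

(i) \emph{Outside $E_{j,J}$, segment $j$ is determined by the earlier segments and the bulk symbols received before epoch $J$.} Take the least $j'\in[j,J]$ with $\sum_{i=j}^{j'}(S_i-L_i)\ge0$. By minimality, $\sum_{i=h}^{j'}(S_i-L_i)\ge0$ for every $h\in[j,j']$. This is Hall's condition for matching the symbols of segments $j,\dots,j'$ to distinct equations that contain them, among those received in epochs $j-1,\dots,j'-1$. The corresponding determinant is a nonzero polynomial in the indeterminates, which proves (i).

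(ii) \emph{The aided receiver determines either all or none of the unfed symbols of a segment.} Two such symbols occur in exactly the same equations. Exchanging their columns amounts to permuting the indeterminates, which preserves all ranks.

\emph{Exponent.} Let frame $t$ lie in epoch $J$, and suppose the aided receiver's first missing packet lies in segment $j\le J$. By (i), $E_{j,J}$ occurs. By (ii), the missing packet is the earliest unfed packet of the segment. Thus $H_t$ is at most the wait until segment $j$ is next served.

Let $y=J-j$. If $y\le K-2$, this wait is at most $K$, since each epoch has at least $K$ frames. Otherwise $\mathcal G$ contains some $y'$ with $y<y'\le y+y/K+1$, and
\[
H_t\le\Big(\frac yK+2\Big)\ell_{2J}\le36(y+1)\log(J+1)\le\frac{18\,w_{j,J}}K .
\]
The second inequality uses $y+1\ge K$ and $\ell_{2J}\le12K\log(J+1)$. The third uses $w_{j,J}\ge2K(y+1)\log(J+1)$, which follows from concavity of the logarithm. For fixed $J$ the $w_{j,J}$ are distinct integers. So for $h\ge K$, \eqref{eq:E} gives
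\[
\Pr(H_t>h)\le\sum_{w>Kh/18}Ce^{-2w/F}\le Ce^{-\kappa h/\delta}.
\]
Lemma~\ref{lem:reduce} now gives $\lambda\ge\lambda_0$.

\emph{Throughput and backlog.} Suppose $I_{tF}<k(t-h)$. One possibility is that $u_1,\dots,u_{t-h}$ are not all determined at the end of frame $t$. Otherwise, the first segment $j$ that is not determined by the received bulk symbols meets batches $1,\dots,t-h$. In that case (i) shows that $E_{j,J}$ occurs, with $w_{j,J}>h$. Both possibilities have probability exponentially small in $h$, uniformly in $t$. Hence $\E[kt-I_{tF}]\le C$, and $\tau\ge k/F\ge r$.

In frame $t$ the code uses no index above $k(t+2\ell_{J+1})=kt+O(\log t)$. Thus $B_n=O(\log n)$, and $V[n]\le n$ for large $n$.
\end{proof}

\begin{rem}
The value $D(r\|p)$ in (a) cannot be lowered. For rational $r$, take $b/a=r$ and $z=p(1-r)/(qr)$ in Lemma~\ref{lem:conv}. The upper limit on $\kappa$ is then $aD(r\|p)$. Encoding each of the $m$ coordinates of the stream directly with this code gives bounded mean backlog, throughput $r$ and $\lambda\ge\kappa/a$. Other values of $r$ follow by continuity.
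\end{rem}

\section{General Block-wise Feedback}
In this section $m=1$, and feedback arrives after every $d<\infty$ slots. At the start of a block, let $W$ be the span of the received combinations. Packet $s_i$ is \emph{seen} if some combination in $W$ has highest index $i$. It follows that the unseen packets are linearly independent modulo $W$, and that the first of them is the first undecoded packet.

\subsection{The Best Time-invariant Schemes}

\begin{defn}[Preset Schemes]
A preset scheme is a sequence of matrices $X_1,X_2,\dots$, each with $d$ rows, chosen independently of the channel and possibly at random. In block $b$, the source applies $X_b$ to the list of lowest-index unseen packets and sends the results.
\end{defn}

A time-invariant scheme of \cite{jkw} sends, in every block, $x_i$ generic combinations of the first $i$ unseen packets, where $\sum_ix_i=d$. These schemes, and time-sharing among them, are preset.

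The schemes suggested in \cite{jkw} are indexed by $a\in\{1,\dots,d\}$. We use an equivalent uncoded form: \emph{scheme $a$} sends the first unseen packet $a$ times and each of the next $d-a$ unseen packets once. As computed there, it achieves $(\tau,\lambda)=(g(a)/d,\,a\Lambda/d)$, where
\[
g(a)=(d-a)p+1-q^a .
\]
Use this formula for $a=0,\dots,d$, and extend $g$ to $[0,d]$ by linear interpolation. Its increments $g(a+1)-g(a)=-p(1-q^a)$ show that $g$ is concave and non-increasing.

\begin{thm}[Optimal Preset Schemes]\label{thm:preset}
Let $m=1$. For every $d$ and $p$, each preset scheme satisfies
\[
\tau\le\frac1d\,g\Big(\frac{d\lambda_{\rm first}}{\Lambda}\Big)\le\frac1d\,g\Big(\frac{d\lambda}{\Lambda}\Big).
\]
For every real $a\in[1,d]$, the point $(\tau,\lambda)=(g(a)/d,\,a\Lambda/d)$ is achieved by time-sharing schemes $\lfloor a\rfloor$ and $\lceil a\rceil$.
\end{thm}

\begin{proof}[Proof of Achievability]
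In block $b$, use scheme $\lfloor ba\rfloor-\lfloor(b-1)a\rfloor$. The throughput is $g(a)/d$. Any $M$ consecutive blocks contain more than $Ma-1$ copies of the current first unseen packet, and a stall over these blocks means that all of them are erased. This gives the exponent $a\Lambda/d$.
\end{proof}

\begin{proof}[Proof of Converse]
Condition on the matrices. The unseen packets are independent modulo $W$. So the rank gained in block $b$, and whether the first unseen packet is decoded in it, depend only on $X_b$ and the erasures in that block.

Apply Lemma~\ref{lem:crit} to the rows of $X_b$, starting from the zero subspace and with $e$ the first unit vector. We obtain a variable $N_b$ such that the block stalls with probability at least $\E q^{N_b}$ and gains expected rank at most $\E g(N_b)$.

Now average over the matrices as well, and put $\bar N_M=\frac1M\sum_{b\le M}\E N_b$. Conditional independence of the blocks and Jensen's inequality give
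\[
P_0(Md)\ge q^{M\bar N_M},\qquad \E R_{Md}\le Mg(\bar N_M).
\]
The first bound implies $\liminf\bar N_M\ge d\lambda_{\rm first}/\Lambda$. The second then gives the theorem, since $g$ is continuous and non-increasing.
\end{proof}

\subsection{The Best Linear Codes}
A preset scheme uses feedback only to discard seen packets. It does not react to the length of the current stall. Spending extra slots only after rare channel behavior is a familiar device in feedback coding \cite{sahai}, and here it removes the trade-off at every throughput below capacity.

\begin{thm}[Optimal Trade-off with Feedback]\label{thm:adapt}
Let $m=1$ and $d<\infty$. Among all linear codes with block-wise feedback and $\tau\ge r$, the largest $\lambda$ is $\Lambda$ if $r<p$, and $\Lambda/d$ if $r=p$.
\end{thm}

\begin{proof}[Proof of Achievability]
Scheme~1 achieves $(p,\Lambda/d)$. For $r<p$, fix $K$ with $p(1-q^K)\ge r$. Use scheme $d$ if each of the previous $K$ blocks stalled, and scheme~1 otherwise.

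Both schemes begin with the first unseen packet. A block therefore uses scheme $d$ with probability at most $q^K$, so $\tau\ge p(1-q^K)$. A stall of $n$ slots contains at least $n/d-2$ complete blocks. All but the first $K$ of them use scheme $d$ and are entirely erased. Hence $P_t(n)\le q^{\,n-(K+2)d}$, and $\lambda=\Lambda$.
\end{proof}

\begin{proof}[Proof of Converse]
Only $r=p$ needs proof. Let $\eta_b$ be the probability that the $d$ packets of block $b$ are dependent modulo $W$. A dependent block loses at least one dimension when all its packets are received. So block $b$ gains expected rank at most $dp-p^d\eta_b$, and $\tau=p$ forces the Ces\`aro means of $\eta_b$ to tend to zero.

In an independent block, the first undecoded packet has at most one representation, modulo $W$, as a combination of the packets sent. It therefore remains undecoded with conditional probability at least $q$. By induction, a run of $M$ consecutive blocks stalls with probability at least $q^M-\sum_b\eta_b$, where the sum is over the run. For fixed $M$, some runs make this sum arbitrarily small. Thus $\sup_tP_t(Md)\ge q^M$ for every $M$, and $\lambda\le\Lambda/d$.
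\end{proof}

At exponent $\Lambda$, Theorem~\ref{thm:preset} limits preset schemes to throughput $(1-q^d)/d$, which is below $p$ for $d\ge2$. Theorem~\ref{thm:adapt} allows every throughput below $p$ at the same exponent. Hence Conjecture~2 of \cite{jkw} fails for all $d\ge2$.

\section{Concluding Remarks}
Without feedback, and with no limit on the field size, the optimal trade-off of linear codes on unsplit packets is the line $\lambda=(1-\tau/p)\Lambda$. The curve $D(\tau\|p)$ of \cite{jkw} is the limit on the uniform exponent when the mean backlog is $o(\log n)$. With block-wise feedback of any finite period, adaptive linear codes attain $\Lambda$ at every throughput below capacity.

These results concern the tail exponent of the time between deliveries. They do not assert a gain for fixed playback deadlines, and the constants in our tail bounds may be large. We have not determined whether logarithmic backlog suffices over a finite field, nor the optimal trade-off for a fixed small field.

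\end{document}
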